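# Inadmissibility of the CUSUM Test: Uniform Improvement by Observation-Adjusted Control Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the CUSUM test can be made faster at every change-point and every shift size without changing its false alarms. For every control limit and every bounded range of shifts, we construct a randomized CUSUM test with observation-adjusted control limits that does this. Its in-control run length has exactly the same distribution as that of the CUSUM test, and its detection delay is stochastically smaller. Its expected delay is strictly smaller, even at the shift for which the CUSUM test was designed. When the in-control average run length $\gamma$ is large, the test can also be made asymptotically efficient. Its delay at shift $v$ is then at most $\log\gamma/I(v)+O(\log\log\gamma)$, where $I(v)$ is the Kullback–Leibler information, apart from an initial period for shifts above the design value. For a normal mean we determine exactly when uniform improvement is possible: the CUSUM test is admissible for a set of positive shifts if and only if that set accumulates at both $0$ and $\infty$.

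*Keywords*: Admissibility, CUSUM-OAL test, run length distribution, change detection.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent observations, let $p_0$ be the in-control density, and let $p_1$ be a reference density with the same support. Put $Z_n=\log[p_1(X_n)/p_0(X_n)]$. The CUSUM test of Page (1954) with control limit $c>0$ is
$$
T_C=\min\{n\ge1:W_n\ge c\},\qquad W_n=(W_{n-1}+Z_n)^+,\quad W_0=0. \tag{1}
$$
For a change to $p_1$ it is exactly optimal under the criterion of Lorden (1971), which takes the worst change-point and the worst pre-change data (Moustakides 1986, Ritov 1990). It is slow when the actual shift is smaller than the reference shift.

Tang and Han (2023) proposed to remove this weakness with observation-adjusted control limits (CUSUM-OAL). In their normal example with in-control average run length (ARL) 1000, the limiting form of their test detects an initial shift of $0.1$ in about 7 observations, against 439 for $T_C$. Their tables also show two costs. The standard deviation of the in-control run length rises from about 1000 to about 43000. In a second experiment, the delay for the reference shift at change-point 200 is about twice that of $T_C$. Equal in-control ARLs can conceal large differences in false alarm behaviour; see Margavio *et al.* (1995), Mei (2008) and Ramdas (2026).

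This raises the question whether such costs are necessary. *Is there a test with the same in-control run length distribution as $T_C$ that is faster at every change-point and every shift?*

Existing optimality results do not answer it. Shiryaev–Roberts tests and their variants minimize, exactly or nearly, a sum or a supremum of delays over the change-point for one post-change density (Pollak 1985, Pollak and Tartakovsky 2009, Tartakovsky *et al.* 2012). See Tajer (2026) for recent work on the supremum, and Moustakides *et al.* (2009) for numerical comparisons with $T_C$. Likelihood ratio, multi-chart and adaptive tests are asymptotically efficient, or nearly so, over a range of shifts (Lorden 1971, Han *et al.* 2007, Lorden and Pollak 2008, Xie *et al.* 2023, Halme *et al.* 2026). Their guarantees allow a loss relative to $T_C$ at the reference shift. To our knowledge, no test has been proved to dominate $T_C$ at all change-points and shifts simultaneously.

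We show that the answer is yes on every bounded range of shifts, and that the gain at small shifts can be as large as first-order theory allows. We also show that the answer is no on the whole half-line.

The paper is arranged as follows. Section 2 gives the dominance theorem. Section 3 shows that an auxiliary test can be added to $T_C$ at no cost, and estimates the resulting delay. Section 4 characterizes admissibility for a normal mean. Section 5 concludes, and the Appendix contains the proofs.

## 2. AN ADJUSTED CUSUM TEST THAT DOMINATES THE CUSUM TEST

Let $\mathbf P_0,\mathbf E_0$ refer to no change. Define
$$
\psi(v)=\log\mathbf E_0e^{vZ_1},\qquad p_v=p_0\,(p_1/p_0)^v e^{-\psi(v)} .
$$
Every one-parameter exponential family has this form once the in-control and reference parameters are normalized to $0$ and $1$. For example, if $p_0=N(0,1)$ and $p_1=N(\kappa,1)$, then $p_v=N(v\kappa,1)$.

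Under $\mathbf P_{\tau,v}$ the density is $p_0$ before time $\tau$ and $p_v$ from time $\tau$ on. Write $\mathbf P_v=\mathbf P_{1,v}$. A *test* is a stopping time, which may use randomization independent of the data. Its conditional delay is
$$
D_{\tau,v}(T)=\mathbf E_{\tau,v}(T-\tau+1\mid T\ge\tau),
$$
taken to be infinite if $\mathbf P_0(T\ge\tau)=0$. Put $\gamma=\mathbf E_0T_C$. We assume the following.

**(I)** The largest shift of interest, $\bar v\ge1$, satisfies $\psi(\bar v)<\infty$.

**(II)** There are $d,f>0$ such that $\mathbf P_0(Z_1\in A)\ge f|A|$ for all Borel sets $A\subset[-d,d]$, where $|A|$ is Lebesgue measure.

Condition (II) holds when $Z_1$ has a density that is continuous and positive at $0$.

Our results also cover gradual changes. A *profile* is a nondecreasing sequence $\mathbf v=(v_n)$ in $[0,\bar v]$, and under $\mathbf P_{\mathbf v}$ the observation $X_n$ has density $p_{v_n}$. Step changes are special profiles.

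An *adjusted CUSUM test* starts from $W_0^*=0$. At time $n$ it computes $U_n=W_{n-1}^*+Z_n$. It then either keeps $U_n^*=U_n$ or replaces it by a value $U_n^*$ chosen from the data so far and the randomization. Finally,
$$
W_n^*=(U_n^*)^+,\qquad T^*=\min\{n\ge1:W_n^*\ge c\}. \tag{2}
$$
Equivalently, $W_n$ is compared with the observation-adjusted limit $c+W_n-W_n^*$. The following example shows which adjustments help.

**Example 1.** Let $p_v=N(v,1)$, so that $Z_n=X_n-\frac12$, and let $c>1.1$. Starting from $W=0$, consider three possible values of the next three increments, where $u\ge0$:
$$
z^0=(0,\;0,\;u),\qquad z^1=(-1.1,\;1.1,\;u-1),\qquad z^2=(1.1,\;0,\;u-1).
$$
The statistic ends at $u$ on $z^0$ and at $u+0.1$ on both $z^1$ and $z^2$. Now suppose that a shift $v$ occurs at or before the third step. Wherever it occurs, the average likelihood ratio of $z^1$ and $z^2$ is at most $(e^{0.2v}+e^{-v})/2$ times that of $z^0$. This factor is below $1$ for $0<v\le3$.

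So the CUSUM statistic ranks these paths in the wrong order for all these alternatives at once. We can raise the statistic by $0.1$ on paths near $z^0$, and lower it by $0.1$ on an equal $\mathbf P_0$-mass of paths near $z^1$ and $z^2$. This leaves its in-control law unchanged and makes it stochastically larger after a change.

**Theorem 1.** *Assume (I) and (II), and let $c>0$ be arbitrary. There is an adjusted CUSUM test $T^*$ with the following properties.*

(a) *$\mathbf P_0(T^*=n)=\mathbf P_0(T_C=n)$ for all $n$.*

(b) *$\mathbf P_{\mathbf v}(T^*>n)\le\mathbf P_{\mathbf v}(T_C>n)$ for all $n$ and all profiles $\mathbf v$.*

(c) *$\inf_{\tau\ge1}\,[D_{\tau,v}(T_C)-D_{\tau,v}(T^*)]>0$ for every $v\in(0,\bar v]$.*

**Remark 1.** By (a), the two tests agree under every false alarm criterion based on the run length distribution. By (a) and (b), the delay of $T^*$, given no false alarm, is stochastically smaller at every change-point. By (c), $T_C$ is not minimax for Pollak's criterion $\sup_\tau D_{\tau,1}$ at any control limit.

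There is no conflict with Moustakides (1986). Our delays average over the pre-change data, whereas Lorden's criterion takes the worst such data.

## 3. ESTIMATION AND COMPARISON OF THE DETECTION DELAY

The gain in Theorem 1 may be small, but it can pay for the false alarms of a second test. We add one condition.

**(III)** $\psi$ is finite on an open interval containing $[0,\bar v]$.

Let $\mu_0=\mathbf E_0Z_1<0$, $\mu_1=\mathbf E_1Z_1>0$, and
$$
N=\lceil c^2\rceil,\qquad n_0=\lceil c/\mu_1+2c^{2/3}\rceil,\qquad n_1=n_0+\lceil 2c/|\mu_0|\rceil .
$$
Draw $\theta$ uniformly from $\{1,\dots,N\}$, and cut time into *blocks* ending at $\theta,\theta+N,\theta+2N,\dots$. If the statistic $W^*$ enters a block with value $w$, put $n(w)=n_0$ when $w=0$ and $n(w)=n_1$ otherwise.

**Theorem 2.** *Assume (I)–(III). There is $c_0$ such that the following holds for $c\ge c_0$. Let $T_A$ be any stopping time of $(Z_n)$ with*
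$$
\mathbf P_0(T_A\le N)\le c^{-7}e^{-c}, \tag{3}
$$
*and restart it at the beginning of each block. Then there is an adjusted CUSUM test $T^*$ satisfying* (a)–(c) *and*

(d) *$T^*$ stops no later than observation number $\max\{T_A+1,n(w)\}$ of any block that is at least this long.*

Thus almost any sufficiently conservative test can be run beside the CUSUM test. The additional false alarms are cancelled exactly, and no change in the range is detected more slowly.

We take for $T_A$ a multi-chart on the grid $\Gamma=\{i/c:1\le i\le\bar vc\}$:
$$
T_A=\min\Big\{n:\max_{1\le k\le n}\max_{t\in\Gamma}\sum_{i=k}^n[tZ_i-\psi(t)]\ge c+11\log c\Big\}. \tag{4}
$$
Let $I(v)=v\psi'(v)-\psi(v)$ be the Kullback–Leibler information of $p_v$ relative to $p_0$.

**Theorem 3.** *Assume (I)–(III). For large $c$, Theorem 2 applies to (4). For each fixed $v\in(0,\bar v]$, the resulting test satisfies, as $c\to\infty$,*
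$$
D_{\tau,v}(T^*)\le\frac{\log\gamma+11\log\log\gamma}{I(v)}+O(1). \tag{5}
$$
*This holds uniformly in $\tau\ge1$ if $v\le1$, and uniformly in $\tau\ge n_0$ if $v>1$.*

The leading term $\log\gamma/I(v)$ is the first-order minimax delay when $v$ is known (Pollak 1985, Lai 1998).

To compare with the CUSUM test, take a small change in the sense of Tang and Han (2023), that is, $\mathbf E_vZ_1<0$. Lorden's (1971) ARL bound gives $\mathbf E_vT_C\ge e^{\alpha c}$, where $\alpha>0$ solves $\mathbf E_ve^{\alpha Z_1}=1$. For the normal family, $\alpha=1-2v$. So a delay that is exponential in $c$ becomes linear in $c$, while (a)–(c) still hold exactly.

**Remark 2.** An initial period must be excluded when $v>1$. Let $T$ be any test satisfying (a). Fix $a\in(0,1)$, and put $n=\lfloor(1-a)c/\psi'(v)\rfloor$ and $S_n=Z_1+\dots+Z_n$. Since $\psi(v)>0$, Chernoff's bound gives
$$
\mathbf P_0(T\le n)=\mathbf P_0(T_C\le n)\le n^2e^{-vc+n\psi(v)}.
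$$
By a change of measure,
$$
\mathbf P_v(T\le n)\le\mathbf P_v\big(S_n>(1-a/2)c\big)+n^2e^{-vac/2}\to0 .
$$
Hence $\mathbf E_vT\ge(1-o(1))c/\psi'(v)$. This is the first-order delay of $T_C$, and it exceeds $c/I(v)$. In this case $T_C$, and therefore $T^*$, is already first-order optimal at $\tau=1$ among tests satisfying (a).

## 4. ADMISSIBILITY OF THE CUSUM TEST FOR A NORMAL MEAN

Let $V\subset(0,\infty)$ be a nonempty set of shifts. Call $T_C$ *admissible for $V$* if no test $T$ satisfies
$$
\mathbf E_0T\ge\mathbf E_0T_C,\qquad D_{\tau,v}(T)\le D_{\tau,v}(T_C)\quad\text{for all }\tau\ge1,\ v\in V, \tag{6}
$$
with at least one inequality strict. Here only the in-control ARL is constrained.

**Theorem 4.** *Let $p_v=N(v\kappa,1)$ with $\kappa>0$, and let $c>0$. Then $T_C$ is admissible for $V$ if and only if $\inf V=0$ and $\sup V=\infty$. More precisely:*

(i) *If $\inf V=0$ and $\sup V=\infty$, every test satisfying (6) equals $T_C$ almost surely.*

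(ii) *Otherwise, some test satisfies (6) with every delay inequality strict.*

**Remark 3.** Take any test that differs from $T_C$ and has at least the same in-control ARL, for instance a CUSUM-OAL test of Tang and Han (2023). By (i), it is strictly slower than $T_C$ at some change-point and some shift $v>0$. The upper bound on the shifts in Theorem 1 therefore cannot be removed.

The use of distant alternatives in the proof of (i) follows the fixed-sample arguments of Birnbaum (1955) and Stein (1956). The sequential problem also needs alternatives near $0$.

## 5. CONCLUSION

We have obtained three results.

(1) On a bounded range of shifts, the CUSUM test is dominated at every change-point by a test with the same in-control run length distribution.

(2) For large limits, the dominating test can also be made first-order efficient over the range, apart from an initial period for shifts above the reference value.

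(3) For a normal mean, the CUSUM test is admissible exactly when both arbitrarily small and arbitrarily large shifts are included.

Our tests are randomized and are built to prove these statements. We have not optimized $c_0$, the constant 11, or the gain at the reference shift. A simple chart with the same guarantees remains to be found.

## Appendix: Proofs of Theorems

We first prove three lemmas. Let $\mathcal G$ be the class of bounded nonincreasing functions $F:\mathbb R\to[0,\infty)$ that are constant on $(-\infty,0]$ and zero on $[c,\infty)$. For an adjusted test and a given law of the observations, put
$$
\Delta_n(F)=\mathbf E[F(U_n^*)-F(U_n);\,T^*\ge n].
$$
Let $R_v(x)=\mathbf E_v(T_C\mid W_0=x^+)$ for $x<c$, and $R_v(x)=0$ for $x\ge c$. The recursion (1) is monotone, and $Z_1$ increases stochastically with $v$. Hence $R_v\in\mathcal G$ and $R_v\le\gamma<\infty$ for $v\ge0$.

The first lemma is the usual telescoping argument of policy improvement.

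**Lemma 1.** (i) *Suppose that $\Delta_n(F)=0$ under $\mathbf P_0$ for all $n$ and all $F\in\mathcal G$. Then* (a) *holds, and for every $\tau$,*
$$
\mathbf P_0(W^*_{\tau-1}\in\cdot\mid T^*\ge\tau)=\mathbf P_0(W_{\tau-1}\in\cdot\mid T_C\ge\tau). \tag{A.1}
$$
*If also $\Delta_n(F)\le0$ under every profile, then* (b) *holds.*

(ii) *If (A.1) holds and $D_{\tau,v}(T^*)<\infty$, then, with $\Delta_n$ computed under $\mathbf P_{\tau,v}$,*
$$
D_{\tau,v}(T^*)-D_{\tau,v}(T_C)=\frac1{\mathbf P_0(T^*\ge\tau)}\sum_{n\ge\tau}\Delta_n(R_v). \tag{A.2}
$$

*Proof.* For $F\in\mathcal G$, put $F_{m,m}=F$ and
$$
F_{n-1,m}(x)=1\{x<c\}\,\mathbf EF_{n,m}(x^++Z_n).
$$
All these functions belong to $\mathcal G$. Since $Z_n$ is independent of the past,
$$
\mathbf E[F_{n,m}(U_n);T^*\ge n]=\mathbf E[F_{n-1,m}(W^*_{n-1});T^*>n-1].
$$
Therefore, for $k\le m$,
$$
\mathbf E[F(W_m^*);T^*>m]-\mathbf E[F_{k,m}(W_k^*);T^*>k]=\sum_{n=k+1}^m\Delta_n(F_{n,m}).
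$$
For $k=0$ the second term on the left is $\mathbf E[F(W_m);T_C>m]$. Since $\mathcal G$ determines finite measures on $[0,c)$, this proves (i).

For (ii), take $k=\tau-1$ and $F=1_{(-\infty,c)}$, divide by $\mathbf P_0(T^*\ge\tau)$, and sum over $m\ge\tau$. For $n\ge\tau$ we have $\sum_{m\ge n}F_{n,m}=R_v$. The double sum converges absolutely because $R_v\le\gamma$ and $D_{\tau,v}(T^*)<\infty$. ∎

**The three paths.** Put $\delta=\min\{1,c/10,d/10\}$ and $\chi(v)=(e^{2\varepsilon v}+e^{-\delta v})/2$. Choose $\varepsilon\in(0,\delta]$ so that $\chi(\bar v)<1$. By convexity,
$$
\chi(v)\le1-\lambda v\quad(0\le v\le\bar v),\qquad\text{where }\lambda=\frac{1-\chi(\bar v)}{\bar v}\in(0,\tfrac12). \tag{A.3}
$$
For large $c$, the numbers $\delta,\varepsilon,\lambda$ can be taken independent of $c$.

All constructions work block by block. Within a block we count time from its beginning and condition on the past. The adjustments depend on that past only through the entering value $w\in[0,c)$.

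Fix a block time $n$ and a level $u\in(-\varepsilon,c)$. A *template* is a quadruple $\omega=(x,a,b,y)$ with the following properties.

- The sequence $x$ takes the recursion (1) from $w$ to $0$ without an alarm. It may be empty if $w=0$.
- The numbers $a,b$ lie in $[0,\varepsilon]$.
- The sequence $y$, possibly empty, has all partial sums in $[0,c-4\delta]$, and its total $s$ satisfies $|u-b-s|\le d-\delta$.
- The lengths of $x$ and $y$ add up to $n-3$.

A template defines three paths of increments of length $n$:
$$
\begin{aligned}
z^0&=(x,\ -a,\ \ b,\ \ y,\ \ u-b-s),\\
z^1&=(x,\ -a-\delta-\varepsilon,\ \ b+\delta+\varepsilon,\ \ y,\ \ u-b-s-\delta),\\
z^2&=(x,\ a+\delta+\varepsilon,\ \ b-a,\ \ y,\ \ u-b-s-\delta).
\end{aligned}
$$
The three entries outside $x$ and $y$ lie in $[-d,d]$. Let $m_u$ be the measure on templates that equals
$$
\frac{f^3}{3n}\,\mathbf P_0(dx)\,da\,db\,\mathbf P_0(dy)
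$$
for each possible length of $y$. Let $\mathbf P_0^{(n)}$ be the in-control law of $(Z_1,\dots,Z_n)$.

Given a profile, index it from the beginning of the block, and let $L(z)$ be the likelihood ratio of the first $n$ increments of the block. Write $L^0=L(z^0)$ and $\bar L=[L(z^1)+L(z^2)]/2$.

**Lemma 2.** (i) *On all three paths the unadjusted statistic gives no alarm before time $n$. Moreover, $U_n=u$ on $z^0$, and $U_n=u+\varepsilon$ on $z^1$ and $z^2$.*

(ii) *For every profile, $\bar L\le(1-\lambda v_n)L^0$.*

(iii) *The three images of $du\,m_u(d\omega)$ under $z^0,z^1,z^2$ have sum at most $\mathbf P_0^{(n)}$.*

*Proof.* (i) Just before $y$, the statistic equals $b$ on $z^0$ and $b+\delta+\varepsilon$ on the other two paths. Between the end of $x$ and time $n-1$ it is at most $3\delta+(c-4\delta)<c$. It is never reflected along $y$. The stated values of $U_n$ follow.

(ii) Put $Y_k(z)=z_k+\dots+z_n$ and $v_0=0$. Summation by parts gives
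$$
\log L(z)=\sum_{k=1}^n(v_k-v_{k-1})Y_k(z)-\sum_{k=1}^n\psi(v_k). \tag{A.4}
$$
Let $j$ be the position following $x$. The differences $e_k^i=Y_k(z^i)-Y_k(z^0)$ are as follows.

| | $k\le j$ | $k=j+1$ | $k\ge j+2$ |
|---|---|---|---|
| $e_k^1$ | $-\delta$ | $\varepsilon$ | $-\delta$ |
| $e_k^2$ | $a+\varepsilon$ | $-a-\delta$ | $-\delta$ |

In each column one entry is at most $-\delta$ and the other is at most $2\varepsilon$. The claim is trivial if $v_n=0$. Otherwise, Jensen's inequality with weights $(v_k-v_{k-1})/v_n$ gives
$$
\frac{\bar L}{L^0}\le\sum_{k}\frac{v_k-v_{k-1}}{v_n}\cdot\frac{\exp(v_ne_k^1)+\exp(v_ne_k^2)}2\le\chi(v_n).
$$
Now use (A.3).

(iii) Fix $i$ and the length of $y$. Given $x$ and $y$, the map from $(a,b,u)$ to the other three entries of $z^i$ is affine with determinant $\pm1$. By (II), its image measure is at most $\mathbf P_0^{(n)}/(3n)$. There are fewer than $3n$ choices of $i$ and the length. ∎

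**Exchange and refill.** Call a template *clean* if $T_A\ge n$ on each of its three paths. If no auxiliary test is used, every template is clean. Say that time $n$ has *capacity $\beta$ on an interval $J$* if the clean templates have $m_u$-mass at least $\beta$ for every $u\in J$. Let $K_u$ be $m_u$ restricted to clean templates and normalized to a probability measure. Then $\beta K_u\le m_u$.

In each block at most one time is *active*. It is chosen independently of the data, and time $n$ is active with probability $q$. At an active time we use the following adjustments, each specified by a measure on pairs (path, new value).

- *Exchange.* With measure $\beta\,du\,K_u(d\omega)$ over $u\in J$, the path $z^0$ receives $U_n^*=u+\varepsilon$. With half of this measure each, the paths $z^1$ and $z^2$ receive $U_n^*=u$.
- *Refill with $\rho$.* Here $J=(-\varepsilon,c)$, and $\rho$ is a measure on $[0,c)$ of total mass $|\rho|\le q\varepsilon\beta$. With measure $(2q\varepsilon)^{-1}1\{r<u+\varepsilon\}\,\rho(dr)\,du\,K_u(d\omega)$ each, the paths $z^1$ and $z^2$ receive $U_n^*=u\vee r$.

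By Lemma 2(iii), the sum of these measures has path marginal at most $\mathbf P_0^{(n)}$. Its density with respect to $\mathbf P_0^{(n)}$ is therefore a probability. On observing a path, we adjust with that probability and draw $U_n^*$ from its conditional law given the path. Under a profile the same rule produces these measures multiplied by $L$.

When $n$ is active, no earlier adjustment in the block affects the paths of a clean template. So Lemma 2(i) gives the value of $U_n$ on these paths.

For $F\in\mathcal G$, put
$$
\nabla F(u)=F(u)-F(u+\varepsilon)\ge0,\qquad B=\int_J du\int K_u(d\omega)\,\nabla F(u)\,L^0 .
$$

**Lemma 3.** *Conditionally on the past before the block, the following hold.*

(i) *The exchange contributes $0$ to $\Delta_n(F)$ under $\mathbf P_0$, and at most $-q\beta\lambda v_nB$ under a profile.*

(ii) *The refill contributes*
$$
\frac1\varepsilon\int\rho(dr)\int_{r-\varepsilon}^c du\int K_u(d\omega)\,[F(u\vee r)-F(u+\varepsilon)]\,\bar L . \tag{A.5}
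$$
*This equals $\int F\,d\rho$ under $\mathbf P_0$, and is at most $|\rho|B/\varepsilon$ under a profile.*

(iii) *Suppose that $J\supset(0,\varepsilon)$, $F=R_v$, and the whole block has parameter $v>0$. Then $B$ has a positive lower bound that does not depend on $w$, provided $n$ and $\beta$ do not.*

*Proof.* The exchange contributes $q\beta\iint\nabla F(u)(\bar L-L^0)\,K_u(d\omega)\,du$. So (i) follows from Lemma 2(ii).

Formula (A.5) follows from the definition of the refill. For $r\in[0,c)$ and $u\in(r-\varepsilon,c)$ we have
$$
0\le F(u\vee r)-F(u+\varepsilon)\le\nabla F(u),\qquad\frac1\varepsilon\int_{r-\varepsilon}^c[F(u\vee r)-F(u+\varepsilon)]\,du=F(r). \tag{A.6}
$$
The identity uses $F=0$ on $[c,\infty)$. Together with $\bar L\le L^0$, this proves (ii).

For (iii), run two CUSUM tests on the same data from $u\in(0,\varepsilon)$ and from $u+\varepsilon$. The upper one never stops later. It stops strictly earlier if the first $\lceil2c/\varepsilon\rceil$ increments all lie in $[\varepsilon/2,\varepsilon)$. Thus $\nabla R_v\ge\eta_v>0$ on $(0,\varepsilon)$.

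The image under $z^0$ of $\beta\,du\,K_u$ over $u\in(0,\varepsilon)$ has mass $\beta\varepsilon$ and is at most $\mathbf P_0^{(n)}$. Choose $t>0$ with $\mathbf P_0^{(n)}(L<t)\le\beta\varepsilon/2$. Then $B\ge\eta_vt\varepsilon/2$. ∎

**Proof of Theorem 1.** Use blocks as in Section 3, but with $N=\lceil2c/\delta\rceil+3$. Time $N$ of every full block is active, so $q=1$. At that time perform the exchange on $J=(0,\varepsilon)$, and make no other adjustment.

If $y$ is empty and all entries of $x$ lie in $[-\delta,-\delta/2]$, we obtain a template for every $w$ and every $u\in J$. So time $N$ has capacity
$$
\beta=\frac{f^3\varepsilon^2}{3N}(f\delta/2)^{N-3}>0 .
$$
Lemmas 3(i) and 1(i) now give (a) and (b).

Property (a) holds for each fixed value of $\theta$, so $\theta$ is still uniform given $T^*\ge\tau$. Hence, with conditional probability $1/N$, a full block begins with observation $\tau$. By Lemma 3(i) and (iii), that block contributes to the right side of (A.2) a negative amount bounded away from $0$, uniformly in $\tau$. All other contributions are nonpositive. This proves (c). ∎

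**Proof of Theorem 2.** The constants $\eta,\eta_1,\eta_2,C>0$ below do not depend on $c,w,n,u$ or $T_A$. Write $S_k=Z_1+\dots+Z_k$. We use three standard facts.

- $\mathbf P_0(\sup_kS_k\ge c)\le e^{-c}$.
- Two events that are both decreasing in independent variables are positively correlated (Esary *et al.* 1967).
- For a random walk with increments $\xi$ of positive mean, the expected overshoot of any nonnegative level is at most $\mathbf E(\xi^+)^2/\mathbf E\xi$ (Lorden 1970).

*Step 1: the sequence $x$.* Let $k\le N$, and suppose that $w=0$ or $k\ge2c/|\mu_0|$. We claim that, for large $c$, the recursion from $w$ survives $k$ steps and ends at $0$ with $\mathbf P_0$-probability at least $\eta_1$.

Put $q_0=\mathbf P_0(S_i\le0\text{ for all }i)$, which is positive because $\mu_0<0$. An alarm requires either $w+S_i\ge c$ for some $i$, or a sum of consecutive increments to reach $c$. So survival has probability at least $q_0-Ne^{-c}$.

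By time reversal, $\mathbf P_0(W_k=0)\ge q_0$ if $w=0$. Otherwise,
$$
\mathbf P_0(W_k=0)\ge q_0-\mathbf P_0(S_k>-c)=q_0-o(1)
$$
by the law of large numbers. Both events are decreasing in the increments, so the claim holds with $\eta_1=q_0^2/4$.

*Step 2: the sequence $y$.* If $u\le5\delta$, the empty sequence is allowed. Otherwise put $t=u-5\delta\in(0,c)$, and let $\ell$ be the first time that $S_\ell\ge t$. We claim that
$$
\mathbf P_0\big(\ell\le n_0-3,\ \ S_i\in[0,t+\delta]\text{ for all }i\le\ell\big)\ge\eta_2e^{-c}. \tag{A.7}
$$
On this event, $y=(Z_1,\dots,Z_\ell)$ is allowed for every $b\in[0,\varepsilon]$.

Work first under $\mathbf P_1$, and put $q_1=\mathbf P_1(S_i\ge0\text{ for all }i)>0$. By the overshoot bound, there is a constant $M$ such that the overshoot of any nonnegative level exceeds $M$ with probability at most $q_1/4$. By Chebyshev's inequality, for large $c$ the level $c$ is passed by time $c/\mu_1+c^{2/3}$ with probability at least $1-q_1/4$.

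Stop at the first passage above $t-M$, or at time $0$ if $t\le M$. With probability at least $q_1/2$, this happens by time $c/\mu_1+c^{2/3}$, at a point of $[t-M,t]$, and with all partial sums in $[0,t]$. If the next $\lceil2M/\delta\rceil$ increments lie in $[\delta/2,\delta]$, the event in (A.7) occurs. So its $\mathbf P_1$-probability is at least a constant $\eta_2\le1$. On that event $d\mathbf P_0/d\mathbf P_1=e^{-S_\ell}\ge e^{-c}$, which proves (A.7).

*Step 3: capacity.* Let $n(w)\le n\le N$. If $y$ has length $\ell\le n_0-3$, then Step 1 applies to the length $n-3-\ell$ of $x$. Thus, for every $u\in(-\varepsilon,c)$, the total mass of $m_u$ is at least $2\eta e^{-c}/N$, where $\eta=f^3\varepsilon^2\eta_1\eta_2/6$.

The event $\{T_A<n\}$ depends only on the first $n-1$ entries of a path. Fix $u$, $i$ and $\ell$. As in Lemma 2(iii), the image of $m_u$ under the first $n-1$ entries of $z^i$ is at most $f\,\mathbf P_0^{(n-1)}/(3n)$. So the templates that are not clean have mass at most $f\,\mathbf P_0(T_A\le N)$.

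By (3), for large $c$ every time $n\in[n(w),N]$ therefore has capacity
$$
\beta=\eta e^{-c}/N\quad\text{on }(-\varepsilon,c).
$$

*Step 4: the cost of the auxiliary test.* Put $q=1/N$ and
$$
A=\mathbf E_0\Big[c+\sum_{i=1}^NZ_i^-;\ T_A\le N\Big].
$$
By (III), $\mathbf E_0e^{tZ_1^-}<\infty$ for some $t>0$. For an event $E$ of probability $p>0$, Jensen's inequality gives
$$
\mathbf E_0\Big(\sum_{i=1}^NZ_i^-\,\Big|\,E\Big)\le\frac{N\log\mathbf E_0e^{tZ_1^-}+\log(1/p)}{t}.
$$
Since $p\log(1/p)$ is increasing for small $p$, (3) yields $A\le Cc^{-5}e^{-c}$. On the other hand, $q\beta$ is of order $c^{-4}e^{-c}$. Hence, for large $c$,
$$
\mathbf P_0(T_A\le N)\le A\le\tfrac12\,q\varepsilon\beta\lambda . \tag{A.8}
$$

*Step 5: the test.* In each block, choose the active time uniformly from $\{1,\dots,N\}$, and put $\sigma=\max\{T_A+1,n(w)\}$. The first block is simply cut off at time $\theta$. At each time $n\in[n(w),N]$ make the following adjustments.

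1. On the event $E_n=\{\sigma=n,\ T^*\ge n,\ U_n<c\}$, force an alarm by setting $U_n^*=c$.
2. If $n$ is active, perform the exchange on $(-\varepsilon,c)$ and the refill with $\rho_n=\mathbf P_0(U_n^+\in\cdot\,,\,E_n\mid w)$.

The measure $\rho_n$ averages over the randomization in the block. It depends only on earlier adjustments, so the definition is recursive in $n$. By (A.8), $|\rho_n|\le q\varepsilon\beta$. On the paths of a clean template we have $\sigma>n$, so the two adjustments never conflict. Property (d) holds by construction.

*Step 6: comparison.* Let $Q(dz',dr)$ be the joint $\mathbf P_0$-law of the path and $U_n^+$ on $E_n$. The forced alarm contributes $-\int F(r)L(z')\,Q(dz',dr)$ to $\Delta_n(F)$. By (A.5) and the identity in (A.6), the forced alarm and the refill together contribute
$$
\frac1\varepsilon\int Q(dz',dr)\int_{r-\varepsilon}^cdu\int K_u(d\omega)\,[F(u\vee r)-F(u+\varepsilon)]\,[\bar L-L(z')]. \tag{A.9}
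$$
Under $\mathbf P_0$ this is zero.

Now consider a profile. For every $k$ we have $Y_k(z^0)\le u<c$ and $-Y_k(z')\le\sum_i(z_i')^-$. Using (A.4) and $1-x\le\log(1/x)$, we get
$$
\bar L-L(z')\le L^0-L(z')\le L^0\log\frac{L^0}{L(z')}\le v_nL^0\Big(c+\sum_{i=1}^n(z_i')^-\Big).
$$
By (A.6), the expression (A.9) is thus at most $v_nAB/\varepsilon$. Adding the exchange and using (A.8), the conditional value of $\Delta_n(F)$ is at most
$$
-v_nB\,(q\beta\lambda-A/\varepsilon)\le-\tfrac12\,q\beta\lambda v_nB .
$$
Under $\mathbf P_0$ it is exactly zero. Lemma 1 gives (a) and (b). Property (c) follows as in the proof of Theorem 1, using time $N$ of a full block that begins with observation $\tau$. ∎

**Proof of Theorem 3.** Put $h=c+11\log c$. For the test (4), the maximal inequality for likelihood ratios and a union bound give $\mathbf P_0(T_A\le N)\le\bar vcNe^{-h}$. This implies (3) for large $c$. Since $\gamma\ge e^c$ (Lorden 1971), it suffices to bound the delay by $h/I(v)+O(1)$.

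For $v=1$, properties (a) and (b) give $D_{\tau,1}(T^*)\le\mathbf E_1T_C\le c/I(1)+O(1)$. So let $v\ne1$, and put $t=\lfloor vc\rfloor/c\in\Gamma$. After the change, the increments $tZ_i-\psi(t)$ have mean
$$
t\psi'(v)-\psi(t)=I(v)-O(c^{-2}).
$$
Let $\zeta$ be the number of observations, counted from $\tau$, needed for their sum to reach $h$. Wald's identity and the overshoot bound give $\mathbf E\zeta\le h/I(v)+O(1)$. Chernoff's bound gives $\mathbf E\zeta^2=O(c^2)$. Put
$$
\zeta'=\max\{\zeta+1,\ n_0-\tau+1\},\qquad\zeta''=\max\{\zeta+1,\ n_1\}.
$$

Condition on $T^*\ge\tau$. Then $\theta$ is uniform and independent of the post-change observations. Let $E$ be the event that some block ends in $(\tau-n_1,\tau+\zeta'')$. Then $\mathbf P(E\mid\zeta)\le2\zeta''/N$.

Off $E$, the block containing $\tau$ is either the first block or began at least $n_1$ observations earlier. By (d), the delay is then at most $\zeta'$.

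On $E$, property (d) bounds the delay by $\zeta''$, unless the current block ends before $\zeta''$ post-change observations have been taken. This exceptional event has probability at most $\mathbf E\zeta''/N$, and it is determined by the end of that block. Each later block has its own independent copy of $\zeta''$. The test spends at most $\zeta''$ steps in that block, and stops there if $\zeta''\le N$. By Wald's identity, the expected additional time is at most $\mathbf E\zeta''/\mathbf P(\zeta''\le N)\le2\mathbf E\zeta''$ for large $c$.

Combining these cases,
$$
D_{\tau,v}(T^*)\le\mathbf E\zeta'+\frac{2\,\mathbf E(\zeta''^2)+2(\mathbf E\zeta'')^2}{N}=\mathbf E\zeta'+O(1).
$$
If $\tau\ge n_0$, then $\zeta'=\zeta+1$, and the result follows.

If $v<1$, then $I(v)<I(1)=\mu_1$, so $n_0I(v)/h$ has a limit below $1$. Kolmogorov's inequality gives $\mathbf P(\zeta<n_0)=O(1/c)$. Hence, for every $\tau$,
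$$
\mathbf E\zeta'\le\mathbf E\zeta+1+n_0\mathbf P(\zeta<n_0)=\mathbf E\zeta+O(1).
$$
This proves (5). ∎

**Proof of Theorem 4.** (i) Let $T$ satisfy (6), and put $\phi_n=\mathbf P(T>n\mid X_1,\dots,X_n)$. We prove by induction that $\phi_n=1\{T_C>n\}$ almost surely. This is trivial for $n=0$. Suppose it holds at all times before $n$.

Let $\tau\le n$. In the delay inequality in (6), the two conditioning events have the same probability, and the survival probabilities before time $n$ agree. So for $v\in V$,
$$
\mathbf P_{\tau,v}(T>n)\le\sum_{k\ge n}\mathbf P_{\tau,v}(T_C>k)\le\gamma\,\mathbf P_{\tau,v}(T_C>n).
$$
Put $Y_\tau=Z_\tau+\dots+Z_n$. On $\{T_C>n\}$ we have $Y_\tau<c$. Changing measure and cancelling the normalizing constants gives
$$
\mathbf E_0[\phi_ne^{vY_\tau}]\le\gamma e^{vc}.
$$
Letting $v\to\infty$ in $V$ shows that $\phi_n=0$ almost surely on $\{Y_\tau>c\}$. This holds for every $\tau\le n$, and each $Y_\tau$ has a density. Since also $\phi_n\le\phi_{n-1}$, we obtain
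$$
\phi_n\le1\{T_C>n\}\quad\text{almost surely}. \tag{A.10}
$$

Next, the ARL inequality in (6) and the induction hypothesis give
$$
\sum_{k\ge n}\mathbf P_0(T>k)\ge\sum_{k\ge n}\mathbf P_0(T_C>k)>0 .
$$
Thus $\mathbf P_0(T>n)>0$ and
$$
\mathbf P_0(T>n)\,D_{n+1,0}(T)\ge\mathbf P_0(T_C>n)\,D_{n+1,0}(T_C).
$$
Let $v\downarrow0$ in $V$. By Fatou's lemma, (6), and the monotonicity of $T_C$ in the observations,
$$
D_{n+1,0}(T)\le\liminf D_{n+1,v}(T)\le\liminf D_{n+1,v}(T_C)\le D_{n+1,0}(T_C)<\infty .
$$
Hence $\mathbf P_0(T>n)\ge\mathbf P_0(T_C>n)$. So equality holds in (A.10), which completes the induction.

(ii) If $\sup V<\infty$, apply Theorem 1. Otherwise $V\subset[v_*,\infty)$ for some $v_*\in(0,1]$.

Take $d=2c$ in (II). Let $\bar v$ be a large number to be fixed later, and put $\varepsilon=1/(8\bar v)$. For large $\bar v$ we have $\varepsilon\le\delta$ and $\chi(\bar v)\le3/4$, so $\lambda\ge1/(4\bar v)$. The constants $\eta,\eta',\eta''>0$ below do not depend on $\bar v$.

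Use blocks ending at $4,8,12,\dots$, with time $4$ of each block active. Take templates in which $x$ is a single entry and $y$ is empty. Any $x\le-c$ is allowed, so time $4$ has capacity $\beta=\eta\varepsilon^2$ on $(-\varepsilon,c)$. At that time perform the exchange, and the refill with
$$
\rho=\xi\,\mathbf P_0(W_4\in\cdot\,,\ T_C>4\mid W_0=w),\qquad\xi=\varepsilon\beta\lambda v_*\ge\eta'\bar v^{-4}.
$$
Call the resulting test $T'$, with statistic $W^*$. By Lemma 3,
$$
\mathbf P_0(W_n^*\in\cdot\,,\ T'>n)=(1+\xi)^{\lfloor n/4\rfloor}\,\mathbf P_0(W_n\in\cdot\,,\ T_C>n). \tag{A.11}
$$
In particular, (A.1) holds.

An adjustment at time $n$ requires $|Z_{n-1}|\le2c$ and $|Z_n|\le2c$. Put
$$
\pi_v=\mathbf P_v(Z_1\le2c),\qquad\pi_v'=\mathbf P_v(Z_1<-2c).
$$
Any increment above $2c$ stops $T'$, so $D_{\tau,v}(T')\le1/(1-\pi_v)<\infty$. Thus (A.2) applies.

Suppose that $v_*\le v\le\bar v$. For $n\ge\tau$, Lemma 3 bounds the conditional value of $\Delta_n(R_v)$ by $(-\beta\lambda v+\xi/\varepsilon)B\le0$. Therefore $D_{\tau,v}(T')\le D_{\tau,v}(T_C)$.

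Suppose now that $v>\bar v$. At time $n=\tau$ only the last observation has changed, so
$$
\bar L=e^{-\delta v}L^0\le(1-\lambda\bar v)L^0 .
$$
The computation in Lemma 3 then gives $\Delta_\tau(R_v)\le0$. For $n>\tau$, an adjustment needs two post-change increments that are at most $2c$. Hence
$$
\Delta_n(R_v)\le\gamma\pi_v^2\,\mathbf P_{\tau,v}(T'\ge n-1).
$$
For large $\bar v$ we have $\pi_v\le1/2$, so $D_{\tau,v}(T')\le2$. Now (A.2) gives
$$
D_{\tau,v}(T')\le D_{\tau,v}(T_C)+2\gamma\pi_v^2\qquad(v>\bar v). \tag{A.12}
$$

Finally, let $T$ be the minimum of $T'$ and an independent geometric time on $\{1,2,\dots\}$ with success probability $\alpha=\eta''\xi$. By (A.11),
$$
\mathbf E_0T\ge\gamma-\alpha\sum_{n\ge0}n\,\mathbf P_0(T_C>n)+\xi(1-\alpha)^4\,\mathbf P_0(T_C>4).
$$
The series is finite because $T_C$ has geometric tails. So $\mathbf E_0T\ge\gamma$ if $\eta''$ is small enough.

The test $T'$ survives any increment below $-2c$. Consequently,
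$$
D_{\tau,v}(T)\le D_{\tau,v}(T')-\alpha\,\mathbf P_{\tau,v}(T'>\tau\mid T'\ge\tau)\le D_{\tau,v}(T')-\alpha\pi_v' .
$$
This gives strict improvement for $v_*\le v\le\bar v$.

For the normal family, $\pi_v^2/\pi_v'=\exp\{-\kappa^2v^2/2+O(v)\}$ as $v\to\infty$, while $\alpha\ge\eta'\eta''\bar v^{-4}$. We can therefore fix $\bar v$ so large that $2\gamma\pi_v^2<\alpha\pi_v'$ for all $v>\bar v$. By (A.12), the improvement is strict for these $v$ as well. ∎
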